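# How Many Self-Improvements Can a Benchmark Certify? Tight Bounds with Labeled and Unlabeled Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving system that is judged on one benchmark learns about that benchmark from every promotion. The REUSE gate of Sun et al. (2026) prevents false promotions by raising its threshold each time, so $n$ tasks can be exhausted after about $\sqrt n$ small improvements. We determine, up to logarithmic factors, how far the best gate can go on any type of pass/fail benchmark. Say that a gate has *resolution* $m$ if it makes no false promotion and never passes up an improvement larger than $\sqrt{d/m}$, where $d$ is the disagreement rate of the two systems. With $n$ labeled tasks and $N$ unlabeled inputs, the best resolution is

$$\widetilde\Theta\Big(n^{2/3}+\min\big\{n/\sqrt h,\;N^{2/3}\big\}\Big),$$

where $h$ is the Littlestone dimension of the benchmark's answer keys. No gate that uses only the labeled tasks can exceed order $n^{2/3}$. For classification and exact-match benchmarks, however, about $n^{3/2}$ unlabeled inputs make $n$ reused labels nearly as good as $n$ new labels in every round. The gate then runs in polynomial time, and the guarantee holds even if the proposer knows the task distribution.

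## 1 Introduction

In recursive self-improvement, a proposer modifies a system and a gate decides from a benchmark whether to keep each modification. The decisions guide later proposals, so the candidates come to depend on the benchmark that judges them.

Sun et al. (2026) control this dependence by a union bound over decision histories. After $p$ promotions in $t$ rounds of $K$ candidates, their gate REUSE detects improvements of order

$$\sqrt{d\,p\ln(eKt/p)/n}.$$

Here $d$ is the probability that the candidate and the incumbent have different outcomes. Fresh data would remove the factor $p$. Sun et al. show that this factor is necessary for a class of threshold rules with bounded scores. They leave open the limits of general gates on pass/fail benchmarks.

These limits matter most for long sequences of small edits. Suppose that each edit changes the outcome on about a $1/m$ fraction of tasks, mostly for the better. A gate that can follow such edits certifies on the order of $m$ successive improvements. Fresh data would allow $m$ close to $n$. We show that under reuse the answer depends on three quantities.

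- **Labeled tasks.** The number $n$ of tasks with an answer key limits even a single comparison.
- **Unlabeled inputs.** The gate may hold $N$ further inputs on which it can run a system but cannot grade it. These are usually much cheaper than labeled tasks.
- **Complexity of the answer key.** The Littlestone dimension $h$ counts the mistakes needed to learn online which answers one task accepts. It equals $1$ when each task has a single correct answer.

Our contributions are as follows.

- We introduce MEND (**M**ulti-level **E**valuation with u**N**labeled **D**ata). It attains resolution $m$ with $\widetilde O(m\sqrt h)$ labeled tasks and $\widetilde O(m^{3/2})$ unlabeled inputs, and it certifies cumulative progress (Theorem 1).
- We prove a matching converse for every gate and every class of answer keys (Theorem 2).
- Together these give the optimal resolution (Corollary 3). Unlabeled inputs can raise it from $n^{2/3}$ to nearly $n$ if and only if the answer keys are online learnable.

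## 2 Methodology and Theoretical Guarantees

This section gives the model, the gate and the results. All proofs are in Appendix A.

### 2.1 Setting and objective

Inputs and answers are finite strings. An *answer key* is a function $v$ from answers to $\{0,1\}$, taken from a known class $\mathcal V$. Every key rejects a fixed answer $\perp$. A task is a pair $(x,v)$ drawn from an unknown distribution $Q$, whose input marginal is $\nu$.

A system $A$ maps inputs to answers, with any random seed included in the input. Its performance is $V(A)=\mathbb E\,v(A(x))$. For a candidate $B$ and an incumbent $A$, put

$$Z=v(B(x))-v(A(x)),\qquad \Delta=\mathbb EZ,\qquad d=\mathbb EZ^2 .$$

Taking $\mathcal V$ to contain all keys covers every pass/fail benchmark.

A complete binary tree whose internal nodes carry answers is *shattered* if, for each root-to-leaf path, some key accepts exactly those answers on the path at which it turns right. The *Littlestone dimension* $h$ of $\mathcal V$ is the supremum of the depths of shattered trees (Littlestone, 1988). We assume $1\le h\le\infty$.

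The gate holds a labeled set $S\sim Q^n$ and an unlabeled pool $U\sim\nu^N$, and reuses both throughout. In round $t\le T$, the proposer submits $B_{t,1},\dots,B_{t,K}$. The gate returns $y_t\in\{0,\dots,K\}$. If $y_t=k>0$, then $A_t=B_{t,k}$. Otherwise $A_t=A_{t-1}$.

Let $\xi$ collect the proposer's randomness, its development data and $A_0$. We keep the two assumptions of Sun et al., including their measurability convention.

**Assumption 1 (Independent evaluation data).** The objects $S$, $U$, $\xi$ and the gate's randomness are independent.

**Assumption 2 (Decision-only feedback).** Each $B_{t,k}$ is a function of $(\xi,y_{1:t-1})$. This function may depend on $Q$ in any way.

**Definition 1 (Resolution).** A gate has *resolution $m$ at level $\alpha$* if, for every $Q$ and every proposer, the following hold together with probability at least $1-\alpha$:

1. every promoted candidate has $\Delta>0$;
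2. every round containing a candidate with $\Delta>\sqrt{d/m}$ ends in a promotion.

Thus $m$ is an effective number of fresh tasks per round. It also counts improvements. Since $\Delta\le d$, each candidate in item 2 has $\Delta>1/m$. Conversely, the gate must accept all of $\lfloor m/2\rfloor$ successive edits that each repair a $2/m$ fraction of tasks.

For $T\ge n$, REUSE has resolution $O(\sqrt n)$. To see this, alternate such edits with copies of the incumbent. After $p$ promotions and $p$ rejections, its test level is at most $\binom{2p}{p}^{-1}\le2^{-p}$, so the sign test needs at least $p$ wins. An edit has $2n/m$ wins in expectation, while $p$ grows to order $m$.

### 2.2 MEND

Following Gribelyuk et al. (2026), we split the data into a chain of levels and reweight neighboring levels whenever their estimates conflict. Reweighting has a blind spot. A proposer that has located the labeled tasks in some region can change the system on the rest of that region, and no weighting of those tasks will show it.

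MEND covers such regions with unlabeled inputs. Each input carries online predictors of its own answer key. These start with almost no weight and gain weight only where corrections accumulate.

**Parameters.** Given $m\ge2$ and $\alpha\in(0,1)$, set

$$L=32+\lceil2\log_2(m/\alpha)\rceil,\qquad \tau=\frac1{1440L^2m},\qquad M=\Big\lceil\frac8{\alpha\tau}\Big\rceil,$$

$$J=2L^2(TK+M),\qquad \beta=\frac{\ln(2^{L+1}J)}{\tau},\qquad \delta=2^{-L-3}.$$

Level $j\in\{1,\dots,L\}$ receives a block $S_j$ of $n'=\lfloor n/L\rfloor$ labeled tasks and a block $U_j$ of $N'=\lfloor N/L\rfloor$ inputs. The blocks are disjoint, and we call their elements *items*. The *labeled-only* version of MEND omits every $U_j$.

**Experts.** We use the following published result.

**Fact 1** (Ben-David et al., 2009). *If $h<\infty$, there is a set of at most $(2M+1)^h$ predictors, each mapping lists of at most $2M$ answers to $\{0,1\}$, with the following property. For every such list $a_1,\dots,a_r$ and every $v\in\mathcal V$, some predictor $e$ satisfies $e(a_1,\dots,a_i)=v(a_i)$ for all $i\le r$.*

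Each item $i$ has a set of experts and a probability vector $(w_{ie})_e$ over them. For the current comparison $(B,A)$, expert $e$ reports a value $z_{ie}\in\{-1,0,1\}$. Every item has a *null expert*, which reports $0$.

- A labeled item has one other expert, which reports the true $Z$. The two initial weights are $1/2$.
- An unlabeled item $x$ has the predictors of Fact 1. They share initial weight $\delta$ equally, and the null expert has weight $1-\delta$. The item's list consists of the answers $A'(x),B'(x)$ from each earlier update of its level, followed by $A(x),B(x)$. A predictor reports its prediction for the last answer minus its prediction for the preceding one.

For a function $g$ on $\{-1,0,1\}$ with $g(0)=0$, level $j$ estimates $Q(g):=\mathbb E\,g(Z)$ by $\mu_j(g)=\mu_j^S(g)+\mu_j^U(g)$, where

$$\mu^S_j(g)=\frac2{n'}\sum_{i\in S_j}\sum_ew_{ie}\,g(z_{ie}),\qquad \mu^U_j(g)=\frac2{N'}\sum_{i\in U_j}\sum_ew_{ie}\,g(z_{ie}).$$

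To *update level $j$ by $f$* is to multiply each of its weights $w_{ie}$ by $\exp(-f(z_{ie}))$ and renormalize within each item.

**Tests.** The step sizes are $\eta=2^{-i}/(40L)$ for $0\le i\le\lceil\frac12\log_2m\rceil$. For each step size and each choice of sign, define functions of $z$ by

$$q=\eta^2z^2,\qquad \phi=\eta z-10Lq,\qquad g_j=\pm\phi+10(j-1)q\quad(1\le j\le L).$$

The test statistics are

$$G_0=\mu_1(\phi)-3L\tau,\qquad G_j=\mu_j(g_j)-\mu_{j+1}(g_{j+1})\quad(1\le j<L).$$

To *test* $G$ is to toss a new coin that *fires* with probability $\sigma(\beta(G-2\tau))$, where $\sigma(u)=1/(1+e^{-u})$.

**Algorithm 1 (MEND at round $t$).** For $k=1,\dots,K$, compare $B_{t,k}$ with $A_{t-1}$ as follows.

1. *Reconcile.* In a fixed order, test $G_j$ for every $1\le j<L$, step size and sign. If a test fires, put $f=g_j+5q$, update level $j$ by $f$ and level $j+1$ by $-f/2$, and restart this step. Continue until a complete sweep has no firing.
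2. *Decide.* Compute $\ell=\max_\eta G_0/\eta$. Test $G_0$ for each step size in turn. At the first firing, update level $1$ by $\eta z$, record $\ell_t=\ell$, and end the round with $y_t=k$.

If no candidate is promoted, return $y_t=0$. After the $M$th firing of the run, stop testing and reject all further candidates.

The certificate $C_t$ is the sum of the recorded values $\ell_s$ over promotion rounds $s\le t$. It is not shown to the proposer.

**Theorem 1 (Validity, power and cumulative progress).** *There is a universal constant $c_1$ with the following property. Let $\Lambda=\ln(emTK/\alpha)$.*

*(a) If $n\ge c_1\Lambda^5m\sqrt h$ and $N\ge c_1\Lambda^5m^{3/2}/\sqrt\alpha$, then MEND has resolution $m$ at level $\alpha$.*

*(b) If $n\ge c_1\Lambda^5m^{3/2}/\sqrt\alpha$, then labeled-only MEND has resolution $m$ at level $\alpha$, even when $h=\infty$.*

*In both cases, on the same event of probability at least $1-\alpha$, each promotion satisfies $\Delta-\sqrt{d/m}\le\ell_t\le\Delta$ and $\ell_t>0$. In particular, $V(A_t)-V(A_0)\ge C_t$ for all $t\le T$.*

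### 2.3 Limits for all gates

The converse covers randomized, computationally unbounded gates that may inspect each candidate on every input.

**Theorem 2 (Converse).** *There is a universal constant $c_2$ with the following property. Let $\mathcal V$ be any class of Littlestone dimension $h\ge1$. Let $\alpha\le1/4$ and $T\ge n\ge1$. If a gate has resolution $m$ at level $\alpha$, then*

$$m\le c_2\Big(n^{2/3}+\min\{n/\sqrt h,\;N^{2/3}\}\Big).$$

Choosing the better of the two versions of MEND matches this bound.

**Corollary 3 (Optimal resolution).** *Fix $\alpha\le1/4$ and let $T\ge n$. Up to powers of $\ln(enTK)$, the best resolution is*

$$m^\star=n^{2/3}+\min\{n/\sqrt h,\;N^{2/3}\}.$$

## 3 Consequences for Common Benchmarks

The table evaluates Corollary 3, omitting logarithms.

| Answer key | $h$ | $N=0$ | $N\ge n^{3/2}$ |
|---|---|---|---|
| One correct answer | $1$ | $n^{2/3}$ | $n$ |
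| Any set of at most $r$ answers | $r$ | $n^{2/3}$ | $n^{2/3}+n/\sqrt r$ |
| A rational answer must exceed a hidden real cutoff | $\infty$ | $n^{2/3}$ | $n^{2/3}$ |
| Arbitrary | $\infty$ | $n^{2/3}$ | $n^{2/3}$ |

The first row includes multiple choice, exact-match short answers and classification with noisy labels, such as the Covertype task of Sun et al. Here MEND detects improvements of order $\sqrt{d\Lambda^5/n}$, regardless of how many promotions came before.

It also runs in polynomial time in this case. One predictor says that no listed answer is correct. For each position $r\le2M$, another says that the correct answer first appears at position $r$.

The third row shows that VC dimension is not the relevant parameter. Cutoffs have VC dimension one, yet they are as hard as arbitrary keys.

## 4 Related Work

**Promotion gates and leaderboards.** The loop, its assumptions and the running certificate come from Sun et al. (2026). Their lower bound concerns deterministic thresholds on a standardized mean, whereas Theorem 2 concerns all gates. The Ladder (Blum and Hardt, 2015) and the Shaky Ladder (Hardt, 2017) track the best score to a fixed additive error. Hardt and Sun et al. both buy feedback with small real improvements, a device we also use. Allouah and Duchi (2026) study richer feedback.

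**Adaptive data analysis.** Gribelyuk et al. (2026) answer $k$ adaptive queries to additive error $\varepsilon$ with $\widetilde O(\sqrt k/\varepsilon+\varepsilon^{-2})$ samples, improving on Dwork et al. (2015) and Bassily et al. (2016). Theirs is the closest method to ours. The chain of reweighted blocks, the coupled updates with a smaller step on the upper block, and the shared potential are their ideas. Huh (2026) obtains logarithmic dependence on $k$ for distributions that are dense in a known one, which includes the distribution-specific setting.

A uniform additive error cannot be smaller than order $n^{-1/2}$, so these guarantees, used directly, give resolution at most order $\sqrt n$. Private testing on blocks of tasks, as in Feldman and Steinke (2017), is another route to the rate in Theorem 1(b), and we do not claim that rate as new. Theorem 2 shows that no labeled-only method can improve its exponent. The new positive result is Theorem 1(a), whose key step is the cancellation between labeled and unlabeled items in Lemma A3.

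**Information bounds, online learning and fingerprinting.** We control bias by mutual information (Russo and Zou, 2016), and mutual information by leave-one-out divergences (Feldman and Steinke, 2018). Paying only for tests that fire is the idea behind sparse vector methods and target charging (Cohen and Lyu, 2023). The weight updates are Hedge (Freund and Schapire, 1997). Beimel et al. (2015) showed that unlabeled data can pay the cost of privacy in learning, and Bousquet et al. (2020) related Littlestone dimension to synthetic data. Our converse adapts the interactive fingerprinting attack with one-time pads (Hardt and Ullman, 2014; Steinke and Ullman, 2015), using the uniform prior of Bun et al. (2017). We hide the pads in a Littlestone tree, where unlabeled inputs cannot reveal them.

## 5 Discussion

Reuse has a polynomial cost that no gate can avoid. When answer keys are online learnable, this cost can be paid in unlabeled inputs, and the number of labels stays close to what nonadaptive evaluation needs.

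The results have several limits. We ran no experiments, and our constants and logarithmic factors are too large for direct use. The factor $\alpha^{-1/2}$ comes from Markov's inequality and is not optimized. The general implementation keeps a number of predictors exponential in $h$. Finally, resolution is a guarantee over all disagreement rates at once. The converse uses $d$ of order $1/m$, so when $m^\star\ll n$ it does not exclude better thresholds for candidates with larger $d$.

## Appendix A. Proofs

### A.1 Conventions

In Sections A.1–A.5 we condition on $\xi$. For the analysis only, we stop the run immediately after its first false promotion, if there is one.

Let $\mathsf T$ be the sequence of coin outcomes in the stopped run. A prefix of $\mathsf T$ determines all earlier comparisons and updates, whether the run has stopped, and which test comes next. An item's weights and reports depend only on that prefix and on the item itself. Every occurrence of $\mu_j$ refers to the state just before the test in question.

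There are at most $L$ step sizes and at most $TK+M$ sweeps, so there are at most $J$ tests.

Each function used in a statistic or an update, and also $g_L+5q$, has the form $az+a'q$ with $|a|\le\eta$ and $|a'|\le20L$. Since $\eta\le1/(40L)$, every such function $g$ satisfies

$$g^2\le4q,\qquad |g|\le\frac1{20L}.\tag{1}$$

Each $\mu_j$ is a positive measure of mass at most $4$. Hence every statistic satisfies $|G|\le1/2$. From $2^{L/2}\ge2^{16}m/\alpha$ and $2^{L/2}\ge L^2$ we also get

$$2^{-L}\le\alpha\tau/32.\tag{2}$$

Put $R=\ln(1/\delta)+h\ln(2M+1)$ in case (a), and $R=M$ in case (b). We have $L=O(\Lambda)$, $\beta=O(m\Lambda^3)$ and $M=O(m\Lambda^2/\alpha)$. In case (a), also $R=O(h\Lambda)$. So for a large enough $c_1$,

$$n'\ge6\beta\sqrt R,\qquad\text{and in case (a)}\qquad N'\ge4\beta\sqrt M.\tag{3}$$

We use the Donsker–Varadhan inequality in the following form. If $\mathbb E\exp\Psi(\mathsf t,X)\le1$ for every fixed transcript $\mathsf t$, then

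$$\mathbb E\,\Psi(\mathsf T,X)\le I(\mathsf T;X).\tag{4}$$

### A.2 Information revealed by the tests

Write $\sum_{(j)}$ for a sum over the updates of level $j$. In such a sum, $f$ is the update function, while $q$ and $Q(\cdot)$ refer to the step size and the comparison of that update.

**Lemma A1 (Only firings cost information).** *For every level $j$,*

$$I(\mathsf T;S_j)\le\frac{8\beta^2}{n'}\,\mathbb E\sum_{(j)}\mu_j^S(q),\qquad I(\mathsf T;U_j)\le\frac{8\beta^2}{N'}\,\mathbb E\sum_{(j)}\mu_j^U(q),$$

*where the second bound concerns case (a).*

*Proof.* We treat $S_j$; the argument for $U_j$ is identical. Let $P$ be the law of $\mathsf T$ given all the data. Let $P_{-i}$ be its law when the term of item $i$ is deleted from every statistic. This law does not depend on item $i$. Because the items are independent,

$$I(\mathsf T;S_j)\le\sum_{i\in S_j}I(\mathsf T;\text{item }i\mid\text{all other items})\le\sum_{i\in S_j}\mathbb E\,\mathrm{KL}(P\,\|\,P_{-i}).$$

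Consider a test whose statistic contains $\pm\mu_j(g)$ and whose firing probability is $\sigma(\theta)$. Deleting item $i$ changes $\theta$ by

$$\epsilon_i=\mp\frac{2\beta}{n'}\sum_ew_{ie}\,g(z_{ie}).$$

By (1) and (3), $|\epsilon_i|\le1/2$. By (1) and Jensen's inequality,

$$\sum_{i\in S_j}\epsilon_i^2\le\frac{8\beta^2}{n'}\mu_j^S(q).$$

The divergence between the two coins is the Bregman divergence of $u\mapsto\ln(1+e^u)$. The second derivative of this function is at most $\sigma(u)\le e^{|u-\theta|}\sigma(\theta)$. The divergence is therefore at most

$$\tfrac12e^{1/2}\epsilon_i^2\,\sigma(\theta)\le\epsilon_i^2\,\sigma(\theta).$$

Sum over the tests by the chain rule. Inside the expectation, $\sigma(\theta)$ may be replaced by the indicator that the test fires. The firings of tests that contain $\mu_j$ are exactly the updates of level $j$. ∎

### A.3 The cumulative error of one level

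Let $\chi(z)=-2\ln\frac{1+e^{-z}}2$.

**Lemma A2 (Exponential bound).** *For $R\ge1$ and all real $z$,*

$$\exp\frac{\chi(z)}{4R}\le1+\frac{\max\{z,-R\}}{4R}.$$

*Proof.* Let $\psi(z)=4R\ln(1+z/(4R))$ on $[-R,\infty)$. Then $\chi(0)=\psi(0)=0$ and $\chi'(z)=2/(1+e^z)$. The sign of $\psi'-\chi'$ is that of $e^z-1-z/(2R)$.

This expression is nonnegative for $z\ge0$. It is nonpositive on $[-R,0]$, by convexity and because $e^{-R}\le1/2$. Hence $\chi\le\psi$ on $[-R,\infty)$. For $z<-R$, use $\chi(z)\le\chi(-R)$. ∎

**Lemma A3 (Unlabeled items cancel the truncation).** *For every level $j$,*

$$\mathbb E\sum_{(j)}\big[\mu_j(f-f^2-q)-Q(f)\big]\le4\delta.$$

*Proof.* For a task $(x,v)$, let $F(x,v)=\sum_{(j)}f(Z)$, where each $Z$ belongs to the comparison of that update. The function $F$ is determined by $\mathsf T$. It satisfies $|F|\le M$ and $\int F\,dQ=\sum_{(j)}Q(f)$.

Consider an item $i$ with initial weights $\pi_e$, and put $F_{ie}=\sum_{(j)}f(z_{ie})$. Since $\exp(-u)\le1-u+u^2$ for $|u|\le1$, each update satisfies

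$$\ln\sum_ew_{ie}\exp(-f(z_{ie}))\le-\sum_ew_{ie}\,(f-f^2)(z_{ie}).$$

The left sides telescope, so

$$\sum_{(j)}2\sum_ew_{ie}\,(f-f^2)(z_{ie})\le-2\ln\sum_e\pi_e\exp(-F_{ie}).\tag{5}$$

*Labeled items.* For a labeled item $(x_i,v_i)$, the right side of (5) equals $\chi(F(x_i,v_i))$. By Lemma A2 and independence, (4) applies to

$$\Psi=\frac1{4R}\sum_{i\in S_j}\Big(\chi(F(x_i,v_i))-\int\max\{F,-R\}\,dQ\Big).$$

This gives

$$\mathbb E\sum_{(j)}\mu_j^S(f-f^2)\le\mathbb E\int\max\{F,-R\}\,dQ+\frac{4R}{n'}I(\mathsf T;S_j).\tag{6}$$

By Lemma A1 and (3), the last term is at most $\mathbb E\sum_{(j)}\mu_j^S(q)$. In case (b) we have $F\ge-R$, and the proof is complete.

*Unlabeled items.* In case (a), define

$$\Gamma(x)=\sup_{v\in\mathcal V}\big(-F(x,v)-R\big)_+\in[0,M].$$

For an unlabeled item $x$, the null expert bounds the right side of (5) by $-2\ln(1-\delta)\le4\delta$.

For each $v\in\mathcal V$, Fact 1 supplies a predictor with $F_{ie}=F(x,v)$. Its initial weight is at least $\delta(2M+1)^{-h}=\exp(-R)$. So the right side of (5) is also at most $2(F(x,v)+R)$. Together, the two bounds show that it is at most $4\delta-2\Gamma(x)$.

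Since $\exp(-\Gamma/M)\le1-\Gamma/(2M)$, inequality (4) applies to

$$\Psi=\frac1{2M}\sum_{i\in U_j}\Big(\int\Gamma\,d\nu-2\Gamma(x_i)\Big).$$

Therefore

$$\mathbb E\sum_{(j)}\mu_j^U(f-f^2)\le4\delta-\mathbb E\int\Gamma\,d\nu+\frac{2M}{N'}I(\mathsf T;U_j).\tag{7}$$

By Lemma A1 and (3), the last term is at most $\mathbb E\sum_{(j)}\mu_j^U(q)$.

Finally, $\max\{F,-R\}=F+(-F-R)_+\le F+\Gamma$. Adding (6) and (7) proves the lemma. ∎

### A.4 Firings become rare along the chain

Give a test of $G_j$ the weight $\kappa=2^{\max\{j,1\}}$.

**Lemma A4 (Weighted count of firings).** *In the stopped run, $\mathbb E\sum_{\mathrm{firings}}\kappa\le4/\tau$.*

*Proof.* Multiply the inequality of Lemma A3 by $2^j$ and sum over the levels. The right side is at most $4\delta\,2^{L+1}=1$. We group the left side by firings.

Suppose that $G_j$ fires with $j\ge1$, and let $f=g_j+5q=g_{j+1}-5q$. The population terms of the two updates cancel. By (1), what remains is

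$$2^j\Big[\mu_j(f-f^2-q)-\mu_{j+1}\big(f+\tfrac12f^2+2q\big)\Big]\ge2^j\big[\mu_j(g_j)-\mu_{j+1}(g_{j+1})\big]=\kappa G_j.$$

A firing of $G_0$ contributes

$$2\big[\mu_1(\eta z-2q)-\eta\Delta\big]\ge\kappa G_0-2\eta\Delta.$$

In the stopped run, every promotion except possibly the last has $\Delta>0$. These positive improvements sum to at most $1$, so the sum of $\eta\Delta$ over all promotions is at most $1$. Hence

$$\mathbb E\sum_{\mathrm{firings}}\kappa G\le3.$$

A test with $G<\tau$ fires with probability at most $e^{-\beta\tau}=1/(2^{L+1}J)$. There are at most $J$ tests, and each has $\kappa\le2^L$ and $\tau-G\le1$. Hence

$$\mathbb E\sum_{\mathrm{firings}}\kappa(\tau-G)\le1.$$

Adding the last two displays proves the claim. ∎

### A.5 Proof of Theorem 1

We exclude four events in the stopped run, each of probability at most $\alpha/4$.

1. *There are $M$ firings.* Since $\kappa\ge2$, Lemma A4 bounds the probability by $2/(\tau M)\le\alpha/4$.

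2. *Some test of $G_{L-1}$ fires.* By Lemma A4 and (2), the probability is at most $8\cdot2^{-L}/\tau\le\alpha/4$.

3. *Some test fires with $G<\tau$, or fails to fire with $G>3\tau$.* The probability is at most $Je^{-\beta\tau}\le\alpha/4$.

4. *The top block is inaccurate on the shadow run.* The shadow run uses the same data and the same uniform variables for its coins, but its tests of $G_{L-1}$ never fire. Its comparisons are therefore independent of $S_L$. We exclude the event that, for one of these comparisons and some step size and sign,
$$\frac1{n'}\sum_{i\in S_L}g_L(Z_i)>Q(g_L+5q)+\tau.$$
With $f=g_L+5q$, (1) gives $g_L\le f-f^2\le\ln(1+f)$. By the Chernoff bound, each such inequality has probability at most $e^{-n'\tau}\le e^{-\beta\tau}$. There are at most $J$ of them.

Suppose that none of these events occurs. The stopped run then coincides with the shadow run, and level $L$ keeps its initial weights. Thus $\mu_L^S$ is the empirical mean on $S_L$, and $|\mu_L^U(g_L)|\le\delta\le\tau$. Every comparison made satisfies

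$$\mu_L(g_L)\le Q(g_L+5q)+2\tau.$$

Consider a comparison that reaches the decision step. Its last sweep had no firing, so $G_j\le3\tau$ for every $1\le j<L$, step size and sign. These statistics telescope over $j$, giving

$$\pm\mu_1(\phi)=\mu_1(g_1)\le\mu_L(g_L)+3(L-1)\tau\le\pm Q(\phi)+10L\eta^2d+3L\tau.$$

Since $Q(\phi)=\eta\Delta-10L\eta^2d$, every step size satisfies

$$\eta\Delta-20L\eta^2d-6L\tau\;\le\;G_0\;\le\;\eta\Delta.\tag{8}$$

*Validity.* A promotion requires $G_0\ge\tau$ for some step size. By (8), $0<\ell_t\le\Delta$. The stopped run therefore contains no false promotion, so it is the entire run. The limit of $M$ firings is never reached.

*Power.* Suppose that $d\ge1/m$, and let $\eta^*=1/(40L\sqrt{dm})$. Some step size $\eta$ lies in $(\eta^*/2,\eta^*]$. For this step size, (8) gives

$$\frac{G_0-3\tau}{\eta}\ge\Delta-20L\eta d-\frac{9L\tau}\eta\ge\Delta-\sqrt{d/m}.\tag{9}$$

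If $\Delta>\sqrt{d/m}$, then $d>1/m$ because $\Delta\le d$. So $G_0>3\tau$ for this step size, and the candidate is promoted unless an earlier one in the same round was.

*Certificate.* For $d\ge1/m$, (9) gives $\ell_t\ge\Delta-\sqrt{d/m}$. For $d<1/m$, the same bound holds because $\Delta\le d\le\sqrt{d/m}$. Summing $\ell_s\le\Delta$ over promotions gives $C_t\le V(A_t)-V(A_0)$. Integrating over $\xi$ completes the proof. ∎

### A.6 Lower bounds for all gates

Fix a gate of resolution $m\ge2$ at level $\alpha\le1/4$. The proposers below submit $K$ copies of one candidate in each round, and $A_0$ always answers $\perp$. Since $h\ge1$, there are an answer $a_0$ and keys $v_0,v_1\in\mathcal V$ with $v_0(a_0)=0$ and $v_1(a_0)=1$.

**Lemma A5 (One comparison).** $m\le4n$.

*Proof.* Give one input mass $2/m$, and place the remaining mass on a fixed task with a different input. The candidate answers $a_0$ on the first input and $\perp$ elsewhere.

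If that input has key $v_1$, then $\Delta=d=2/m$ and the gate must promote. If it has key $v_0$, then $\Delta=0$ and the gate must reject. The two laws of $(S,U)$ are within total variation distance $2n/m$. Hence $2n/m\ge1-2\alpha\ge1/2$. ∎

**Lemma A6 (Tracing through promotions).** *Let $b=\lfloor m/2^{15}\rfloor$. Let $k\ge1000$ be an integer with $2k\le\min\{b-1,T\}$. Then:*

*(i) $n+N\ge b\sqrt k/1000$;*

*(ii) if $k\le h$, then $n\ge b\sqrt k/1000$.*

*Proof.* Put $n_*=n+N$ in case (i) and $n_*=n$ in case (ii). Suppose for contradiction that $n_*/b<\sqrt k/1000$. Let $\gamma=1/128$, and fix an integer

$$X\ge\max\{80k/\gamma^2,\;2(n+N)/\gamma\}.$$

*The distribution.* There are $b$ cells, each of mass $1/b$. Each of the cells $1,\dots,b-1$ is a single input with key $v_1$. Cell $0$ consists of $X$ equally likely tasks, indexed by $u\in\{1,\dots,X\}$.

Draw independent uniform strings $\omega_u\in\{0,1\}^k$. We define task $u$, and a way of answering called *probe $t$*, so that probe $t$ scores $\omega_{u,t}$ on task $u$.

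- In case (i), task $u$ has input $(u,\omega_u)$ and key $v_1$. On any input $(u,w)$, probe $t$ answers $a_0$ if $w_t=1$ and $\perp$ otherwise. Let $E$ be the set of indices that occur in $S$ or $U$.
- In case (ii), fix a shattered tree of depth $k$. Task $u$ has input $u$ and a key that realizes the path $\omega_u$. Probe $t$ gives the answer at the node reached by $\omega_{u,1},\dots,\omega_{u,t-1}$. Let $E$ be the set of indices that occur in $S$.

In both cases $\mathbb E|E|\le n_*/b$. Moreover, the gate's data and the first $t$ probes, viewed as functions, depend on $\omega$ only through $(\omega_u)_{u\in E}$ and the first $t-1$ bits of every $\omega_u$.

*The proposer.* It knows $\omega$. Every index starts out active, with score $r_u=0$. Stage $t=1,\dots,k$ proceeds as follows.

1. Draw $\theta_t$ uniformly from $[-1,1]$. For each active $u$, draw an independent sign $\zeta_{u,t}$ with mean $\theta_t$, and put $c_{u,t}=\zeta_{u,t}(2\omega_{u,t}-1)$.
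2. Let $B_t^\pm$ answer $a_0$ on cells $1,\dots,2t$, use probe $t$ on the active indices with $c_{u,t}=\pm1$, and answer $\perp$ elsewhere. Submit $B_t^-$, and in the next round submit $B_t^+$.
3. Put $s_t=1$ if $B_t^+$ is promoted and $s_t=-1$ otherwise. Add $s_t(\zeta_{u,t}-\theta_t)$ to the score of each active $u$. Permanently deactivate every index whose score exceeds $10\sqrt k$.

For each fixed $\omega$, Assumptions 1 and 2 hold. So the gate meets both requirements of Definition 1 with probability at least $3/4$, also after averaging over $\omega$.

*What a correct gate must do.* Inductively, $B_t^-$ gains two cells over the incumbent and loses at most one. It has $\Delta\ge1/b$ and $d\le3/b$, so it must be promoted. Against $B_t^-$, the candidate $B_t^+$ has $d\le1/b$ and

$$\Delta=\frac{D_t}b,\qquad D_t=\frac1X\sum_{u\text{ active}}\zeta_{u,t}\,\omega_{u,t}.$$

Since $\sqrt{b/m}<\gamma$, a correct gate satisfies

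$$D_t\ge\gamma\ \Rightarrow\ s_t=1,\qquad D_t\le0\ \Rightarrow\ s_t=-1.\tag{10}$$

*Two martingale bounds.* Let $\mathcal F_t$ be generated by the sampled cells and indices, the gate's randomness, the strings $(\omega_u)_{u\in E}$, and all $\theta_i,\zeta_{u,i},\omega_{u,i}$ with $i\le t$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the signs $c_{u,t}$. Then $\mathcal G_t\subseteq\mathcal F_t$, and $s_t$ is $\mathcal G_t$-measurable.

For $u\notin E$, the bits $\omega_{u,t}$ are one-time pads. Given $\mathcal F_{t-1}$, the corresponding signs $c_{u,t}$ are uniform and jointly independent of $\theta_t$ and all the $\zeta_{\cdot,t}$. Hence the score of each $u\notin E$ is a martingale whose final value has second moment at most $k$. Such an index is deactivated with conditional probability at most $1/100$ given $\mathcal F_0$.

Let $e_t$ be the number of active indices in $E$ at stage $t$, and let $\Sigma_t$ be the sum of their signs $\zeta_{u,t}$. Given $\mathcal G_t$, the variable $(1+\theta_t)/2$ has the Beta posterior arising from a uniform prior and these $e_t$ observations. Thus $\theta_t$ has conditional mean $\bar\theta_t=\Sigma_t/(e_t+2)$ and conditional variance at most $1/(e_t+3)$. The final scores satisfy

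$$\sum_{u\in E}r_u=\sum_ts_t(\Sigma_t-e_t\theta_t)=2\sum_ts_t\theta_t+Y,\qquad Y=\sum_ts_t(e_t+2)(\bar\theta_t-\theta_t).\tag{11}$$

The terms of $Y$ are martingale differences, so $\mathbb EY^2\le k(n_*/b+2)$.

*A contradiction.* By Markov's and Chebyshev's inequalities, each of the following five statements fails with probability at most $0.05$.

- $|E|\le\sqrt k/50$.
- At most $X/4$ indices outside $E$ are ever deactivated.
- $\sum_t|\theta_t|\ge3k/8$. This sum has mean $k/2$ and variance $k/12$.
- $Y\ge-k/4$.
- For every $t$, the sum of $\zeta_{u,t}\omega_{u,t}-\theta_t/2$ over active $u\notin E$ has absolute value at most $\gamma X/2$. Given $\mathcal F_{t-1}$ and $\theta_t$, its terms are independent and centered, with variance at most $1$. The total failure probability is therefore at most $4k/(\gamma^2X)$.

So with positive probability all five hold and the gate is correct. Work on this event.

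Let $\rho_t$ be the fraction of all indices that are active and outside $E$ at stage $t$. Since $|E|\le\gamma X/2$, we have $\rho_t\ge1/2$ and $|D_t-\rho_t\theta_t/2|\le\gamma$. By (10), $s_t$ is the sign of $\theta_t$ whenever $|\theta_t|\ge8\gamma$. Therefore

$$\sum_ts_t\theta_t\ge\sum_t|\theta_t|-16\gamma k\ge k/4.$$

Now (11) gives $\sum_{u\in E}r_u\ge k/4$. On the other hand, every score is at most $10\sqrt k+2\le11\sqrt k$. The same sum is thus at most $11k/50<k/4$, a contradiction. ∎

*Proof of Theorem 2.* Let $k_1=\lfloor(b-1)/2\rfloor$. If $k_1<1000$, then $m$ is bounded by a universal constant and there is nothing to prove. Otherwise $b$ and $k_1$ are both of order $m$, and Lemma A5 gives $2k_1\le n\le T$.

Lemma A6(i) with $k=k_1$ gives $m^{3/2}=O(n+N)$. Hence

$$m=O(n^{2/3}+N^{2/3}).$$

If $h\ge1000$, Lemma A6(ii) with $k=\min\{h,k_1\}$ gives $m\sqrt{\min\{h,m\}}=O(n)$. If $h<1000$, Lemma A5 gives $m=O(n/\sqrt h)$. In both cases,

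$$m=O(n^{2/3}+n/\sqrt h).$$

Taking the smaller of the two bounds proves the theorem. ∎
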